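# Only Gaussian Noise Makes Adaptivity Free: The Exact Privacy of Matrix Mechanisms on Adaptive Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix mechanism with Gaussian noise is as private on adaptively chosen streams as on fixed ones [1]. We ask what adaptivity costs when the independent noise entries have another law, and we determine the worst-case cost exactly. For a density $e^{-V}$, privacy on adaptive streams is governed by the supremum of $V''$, while fixed streams may see only its mean, the Fisher information. Hence the Gaussian is the only law of finite Fisher information for which adaptivity is free. The gap occurs in a standard mechanism. For Haar wavelet counting with Laplace noise, adaptivity raises the required noise scale from $\Theta(\sqrt{\log n})$ to $\Theta(\log n/\log\log n)$. With uniform noise it raises the scale from $\Theta(\log n)$ to $\Omega(\sqrt n)$.

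## 1 Introduction and background

A continual release mechanism reads inputs $\mathbf g_1,\dots,\mathbf g_n\in\mathbb R^d$ and publishes an output after each one. In private optimization the inputs are gradients evaluated at earlier outputs. Differential privacy (DP) must therefore hold against an adversary who chooses each input after seeing the past [2, 3].

Let $\mathbf G$ have the inputs as its rows, and let $\mathbf A$ be an invertible lower-triangular matrix, such as the prefix-sum matrix $\mathbf S$. The matrix mechanism [4] chooses a factorization $\mathbf A=\mathbf B\mathbf C$ and releases

$$
\mathcal M(\mathbf G)=\mathbf B(\mathbf C\mathbf G+\sigma\mathbf Z)=\mathbf A\mathbf G+\sigma\mathbf B\mathbf Z. \tag{1}
$$

The last expression can be computed online whatever the shapes of the factors. Denisov, McMahan, Rush, Smith and Thakurta [1, Theorem 2.1] proved that, for i.i.d. Gaussian $\mathbf Z$, the privacy guarantee for fixed streams carries over to adaptive streams.

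Their proof rotates the factorization into triangular form, which changes the mechanism for other i.i.d. noise. One might still expect the conclusion to survive approximately. When each input is spread over many noise entries, a central limit theorem makes any sufficiently regular noise behave like Gaussian noise on fixed streams [5]. We ask: *for which noise laws is adaptivity free, and what does it cost for the others?*

**Prior approaches.** Denisov et al. also show that pure DP always transfers, and that one additive-noise mechanism does not. Their example is high-dimensional, and the covariance of its second noise vector is designed to depend on the first. It does not address (1) with independent entries.

Smith and Thakurta [6] prove fully adaptive composition for Gaussian DP. Chan et al. [7] give a sufficient condition for transfer that requires fresh randomness in each round, and so covers triangular factorizations. Bun, Gaboardi and Wagaman [8] construct a task that separates the two streaming models. Regehr et al. [9] characterize free adaptivity for privacy filters, where the analyst chooses which mechanisms to compose. To our knowledge, no earlier work separates the two models for a matrix mechanism with i.i.d. noise, or determines the cost of adaptivity for a non-Gaussian law.

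Several of our tools are known. Fisher information enters through local asymptotic normality [10], and its role in DP was identified by Dong, Su and Zhang [5]. Altschuler and Chewi [11] relate upper bounds on $V''$ to Rényi bounds for fixed shifts and to sub-Gaussianity of the score. Our Lemma C.1 is a variant of that link, proved by standard Gaussian interpolation [12]. Our lower bound follows the pattern of a misspecified Bernstein–von Mises theorem [13], with a new multiscale choice of the data.

**Contributions.** We determine, for every noise law and every $(\varepsilon,\delta)$, the exact scale that makes all unit-sensitivity factorizations adaptively private (Theorem 3.1). No symmetry, log-concavity or smoothness is assumed.

We then show that the worst-case price of adaptivity in high dimension is exactly $\sqrt{\sup V''/\mathbb E V''}$, suitably interpreted for nonsmooth $V$. This price is approached by factorizations that are *optimal* in the sense of [1]. It equals one only for Gaussian noise, and it is infinite for Laplace noise.

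Finally, we find the rates for the wavelet mechanism of [14] on streams of bits (Section 4), and bound the price for all log-concave additive noise (Section 5).

**Notation and conventions.** Fix $\varepsilon>0$ and $\delta\in(0,1)$. Implicit constants may depend on them. Write $H_\varepsilon(P\|Q)=\sup_E\,(P(E)-e^\varepsilon Q(E))$, and identify random variables with their laws. Let

$$\delta_G(\mu)=H_\varepsilon(\mathcal N(\mu,1)\,\|\,\mathcal N(0,1)),$$

which is continuous and strictly increasing for $\mu\ge0$. The Gaussian noise multiplier $\sigma_G$ solves $\delta_G(1/\sigma_G)=\delta$. A factorization is *normalized* if the largest column norm of $\mathbf C$ is one, and *square* if $\mathbf B,\mathbf C\in\mathbb R^{n\times n}$. All proofs are in the appendices.

## 2 Adaptive streams and lines in noise space

We use the model of [1]. Two streams are neighbors if they differ in one row, by a vector of Euclidean norm at most one. In each round the adversary submits the next rows of two neighboring streams $\mathbf G,\mathbf G'$ and receives the next output. A hidden bit, the *side*, selects which stream the mechanism reads. The mechanism is adaptively $(\varepsilon,\delta)$-DP if, for every adversary, $H_\varepsilon$ between the two views is at most $\delta$ in both orders.

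Let $\sigma_{\rm fix}$ and $\sigma_{\rm ad}$ be the infima of the scales at which (1) is $(\varepsilon,\delta)$-DP on fixed and on adaptive streams. Both properties are monotone in $\sigma$, since increasing $\sigma$ amounts to shrinking the allowed difference.

**Definition 2.1.** A *strategy* is a measurable map $u(\mathbf z)=\mathbf C\mathbf e_{\tau(\mathbf z)}\theta(\mathbf z)^\top$, with $\tau\in[n]$ and $\|\theta\|_2\le1$, such that $1\{\tau=t\}$ and $\theta\,1\{\tau=t\}$ depend only on the first $t-1$ rows of $\mathbf A^{-1}\mathbf B\mathbf z$.

Here $\tau$ is the round in which the streams differ and $\theta$ is their difference. Fixed streams correspond to constant strategies.

**Proposition 2.1.**

1. *The mechanism is adaptively $(\varepsilon,\delta)$-DP if $H_\varepsilon(\mathbf Z+u(\mathbf Z)/\sigma\,\|\,\mathbf Z)\le\delta$ for every strategy $u$. Exchanging the two arguments gives an equivalent condition. For square factorizations the condition is also necessary.*
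2. *For every real $\lambda$, the map $\mathbf z\mapsto\mathbf z+\lambda u(\mathbf z)$ is a volume-preserving bijection.*
3. *Suppose $\mathbf Z$ has density $F$, and let $p_{\mathbf z}$ be the density on $\mathbb R$ proportional to $s\mapsto F(\mathbf z+su(\mathbf z))$. Then*
$$
H_\varepsilon(\mathbf Z+u(\mathbf Z)/\sigma\,\|\,\mathbf Z)=\mathbb E\,H_\varepsilon\big(p_{\mathbf Z}(\cdot-1/\sigma)\,\|\,p_{\mathbf Z}\big), \tag{2}
$$
*where points with $u=0$ contribute zero.*

Thus a fixed stream averages over all lines in one direction. An adaptive adversary may learn which line the noise lies on, and wait for one on which the noise is unusually concentrated. This cannot help when $\mathbf C$ is square and lower-triangular and the entries of $\mathbf Z$ are independent, because the rows seen so far are then independent of the rows that will be shifted.

## 3 The price of adaptivity for independent noise

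In this section the entries of $\mathbf Z$ are i.i.d. with an arbitrary law $\nu$.

**Definition 3.1.** The *curvature* $L$ of $\nu$ is the least number such that $\nu$ has a density $e^{-V}$ with $V$ finite and $V(x)-Lx^2/2$ concave on $\mathbb R$. If there is no such number, $L=\infty$. The *Fisher information* is $I=4\|(\sqrt f)'\|_2^2$ if $\nu$ has a density $f$ with $\sqrt f$ in the Sobolev space $H^1(\mathbb R)$. Otherwise $I=\infty$.

For regular densities, $L=\sup V''$ and $I=\mathbb E V''$.

**Proposition 3.1.** *Always $I\le L$. If $I<\infty$, equality holds exactly when $\nu$ is Gaussian.*

Our main result says that curvature determines worst-case adaptive privacy.

**Theorem 3.1.** *For every law $\nu$,*

$$
\sup\sigma_{\rm ad}=\sigma_G\sqrt L,
$$

*where the supremum is over $n$, $d$ and all normalized factorizations. It is unchanged if we require $d=1$, $\mathbf A=\mathbf S$ and $\mathbf C$ orthogonal.*

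In particular, all normalized factorizations satisfy adaptive $\mu$-Gaussian DP [15] if and only if $\sigma\ge\sqrt L/\mu$. The next theorem shows that the factorizations forcing this bound can be much more private on fixed streams.

**Theorem 3.2.** *Suppose $I<\infty$, and let $I'>I$ and $0<L'<L$. The bounds*

$$
\sigma_{\rm fix}\le\sigma_G\sqrt{I'}\qquad\text{and}\qquad\sigma_{\rm ad}\ge\sigma_G\sqrt{L'}
$$

*hold together in each of the following cases.*

1. *For all large $n$, take any normalized square factorization with $\|\mathbf C\mathbf e_n\|_2=1$. For some orthogonal $\mathbf U$, the factorization $(\mathbf B\mathbf U^\top,\mathbf U\mathbf C)$ satisfies the first bound for all $d$ and the second for all large $d$.*
2. *With $d=1$, both bounds hold for some $n$ and some factorization of $\mathbf S$ with $\mathbf C$ orthogonal.*

The optimal factorizations of [1, Section 3] have unit columns, and rotation preserves their objective value. Part 1 therefore applies to them, for every workload.

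**Corollary 3.1.** *If $I<\infty$, then*

$$
\sup_{\text{square factorizations}}\ \frac{\sup_d\sigma_{\rm ad}}{\sup_d\sigma_{\rm fix}}=\sqrt{L/I}.
$$

*Moreover, $\sigma_{\rm ad}=\sigma_{\rm fix}$ for every square factorization if and only if $\nu$ is Gaussian. This holds at each single pair $(\varepsilon,\delta)$, and even if only $d=1$ is considered.*

The assumption $I<\infty$ is needed for Euclidean sensitivity to give any uniform guarantee. Without it, no finite scale protects all normalized factorizations even on fixed streams (Lemma C.2).

| Noise | $I$ | $L$ | Price in $\sigma^2$ |
|---|---|---|---|
| Standard Gaussian | $1$ | $1$ | $1$ |
| Logistic | $1/3$ | $1/2$ | $3/2$ |
| Density $1/(\pi\cosh x)$ | $1/2$ | $1$ | $2$ |
| Student $t_k$ | $(k+1)/(k+3)$ | $(k+1)/k$ | $1+3/k$ |
| Laplace | $1$ | $\infty$ | $\infty$ |
| Bounded support, $I<\infty$ | finite | $\infty$ | $\infty$ |

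*Table 1: The worst-case price of adaptivity $L/I$.*

**Finding concentrated lines.** The lower bounds rest on the following lemma.

**Lemma 3.1.** *Suppose $I<\infty$ and $0<L'<L$. There is $\ell>L'$ with the following property. For every $\eta>0$ and all large $m$, there is a unit vector $\mathbf c\in\mathbb R^m$ with $\|\mathbf c\|_\infty\le\eta$ such that, with positive probability over $Z\sim\nu^{\otimes m}$, the density proportional to*

$$s\mapsto\prod_i f(Z_i+sc_i)$$

*is within total variation distance $\eta$ of a Gaussian of variance $1/\ell$.*

We call such a line $Z+\mathbb R\mathbf c$ *sharp*. Placing every $Z_i$ where $V''$ is large produces a narrow local peak on the line. If $V$ is not convex, however, almost all of the mass may lie in other peaks. We prevent this by spreading the entries of $\mathbf c$ over many geometric scales. At any distance along the line, the possible gain in log-density is then dominated by one scale, which carries a small share of $\|\mathbf c\|_2^2$.

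**Other neighbor relations.** For zero-concentrated DP (zCDP) [16], the positive result extends to the arbitrary neighbor relations allowed in [1], including repeated participation.

**Proposition 3.2.** *If $L<\infty$ and $\|\mathbf C(\mathbf G-\mathbf G')\|_F\le1$ for all neighbors, then (1) is adaptively $L/(2\sigma^2)$-zCDP.*

## 4 The wavelet mechanism

The factorizations in Section 3 were chosen to exhibit a gap. We now show that one from the literature already has it.

Let $n=2^k$, and place the rounds at the leaves of a complete binary tree. The Haar matrix $\mathbf C$ has one all-ones row and one row for each internal node. The row of a node is $+1$ on the leaves under its left child, $-1$ on those under its right child, and zero elsewhere. Each column has $k+1$ nonzero entries, and we do not normalize. With $\mathbf B=\mathbf S\mathbf C^{-1}$ and Laplace noise, (1) is the mechanism of Xiao, Wang and Gehrke [14] applied to prefix sums.

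**Theorem 4.1.** *For the Haar factorization with $d=1$ and $n\to\infty$:*

1. *With standard Laplace noise,*
$$\sigma_{\rm fix}=(1+o(1))\,\sigma_G\sqrt{\log_2n},\qquad \sigma_{\rm ad}=\Theta\!\left(\frac{\log n}{\log\log n}\right).$$
2. *With noise uniform on $[-1,1]$, $\sigma_{\rm fix}=\Theta(\log n)$, while $\sigma_{\rm ad}$ is $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$.*

*If $\sigma=o(\log n/\log\log n)$ in the first case, or $\sigma=o(\sqrt n)$ in the second, an adversary submitting only bits guesses the side with probability $1-o(1)$.*

For example, take Laplace noise with $\sigma=(\log n)^{3/4}$. On fixed streams, composition [16] gives $\rho$-zCDP with $\rho=(k+1)/(2\sigma^2)\to0$. On adaptive streams, the mechanism reveals the protected bit with probability tending to one.

The pure-DP calibration $\sigma=(k+1)/\varepsilon$ remains valid by [1, Proposition 2.1], so the guarantee proved in [14] is unaffected. Adaptivity removes all but a $\log\log n$ factor of the improvement offered by approximate DP.

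## 5 Log-concave noise

Uniform noise is as bad as any log-concave noise can be, as a function of $n$. The next bound allows arbitrary dependence across rounds and coordinates.

**Theorem 5.1.** *If $\mathbf N$ has a log-concave density on $\mathbb R^{n\times d}$, the mechanism $\mathbf A(\mathbf G+\sigma\mathbf N)$ satisfies*

$$
\sigma_{\rm ad}\le\frac{\varepsilon-\ln(1-\delta)}{\delta}\,\sqrt{\pi nd}\;\sigma_{\rm fix}.
$$

*The ratio $\sigma_{\rm ad}/\sigma_{\rm fix}$ can be $\Omega(\sqrt n)$ when $d=1$, and $\Omega(\sqrt d)$ when $n=2$.*

## 6 Conclusions

The transfer theorem of [1] characterizes the Gaussian among noise laws of finite Fisher information. For other laws, a privacy proof for fixed streams can understate the required noise by an unbounded factor. Three sufficient remedies are a square triangular factorization (under single participation), a pure-DP calibration, or calibration to the curvature $L$. Our separations are asymptotic, and we make no claim about their size at practical values of $n$ and $d$. Appendix A lists what remains open.

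## A Future work

**Finite sizes.** Theorem 3.2 uses about $1/p$ coordinates or blocks, where $p$ is the probability of a sharp line, and $p$ may be exponentially small in $m$. We have not determined how quickly the price approaches $\sqrt{L/I}$.

**Repeated participation.** We do not know whether Proposition 3.2 can be strengthened from zCDP to Gaussian DP.

**Joint dependence on $n$ and $d$.** Theorem 5.1 is tight in each parameter separately. We do not know whether the product $\sqrt{nd}$ is attained.

## B Proofs for Section 2

**Proof of Proposition 2.1.** Put $\mathbf N=\mathbf A^{-1}\mathbf B\mathbf Z$. By averaging over its coins, we may assume the adversary is deterministic. Define

$$\mathbf Y=\sigma^{-1}(\mathbf A^{-1}\cdot\text{output}-\mathbf G').$$

By induction on $t$, the first $t$ rows of $\mathbf Y$ and the first $t$ outputs determine each other, through maps that do not depend on the side. So we may take $\mathbf Y$ as the view.

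On side $\mathbf G'$ we have $\mathbf Y=\mathbf N$. On side $\mathbf G$ we have $\mathbf Y=\mathbf N+(\mathbf G-\mathbf G')/\sigma$. These agree until the streams differ, so the round $\tau$ and the difference $\theta$ define a strategy. If the streams never differ, set $\tau=n$ and $\theta=0$. The two views are the images of $\mathbf Z$ and $\mathbf Z+u(\mathbf Z)/\sigma$ under $\mathbf A^{-1}\mathbf B$, which is invertible in the square case. Conversely, every strategy can be played with $\mathbf G'=0$ and $\mathbf G=\mathbf e_\tau\theta^\top$.

Let $\mathcal W_t=\{\mathbf C\mathbf e_t\phi^\top:\phi\in\mathbb R^d\}$. Translating $\mathbf z$ by an element of $\mathcal W_t$ changes only row $t$ of $\mathbf A^{-1}\mathbf B\mathbf z$. Hence $\{\tau=t\}$ is a union of cosets of $\mathcal W_t$, and on each coset $u$ is a constant element of $\mathcal W_t$. The map $T_\lambda(\mathbf z)=\mathbf z+\lambda u(\mathbf z)$ translates each such coset within itself. It therefore has inverse $T_{-\lambda}$, and it preserves volume by Fubini's theorem.

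Applying $T_{-1/\sigma}$ to both arguments gives

$$H_\varepsilon(\mathbf Z\,\|\,T_{1/\sigma}\mathbf Z)=H_\varepsilon(T_{-1/\sigma}\mathbf Z\,\|\,\mathbf Z).$$

Since $-u$ is also a strategy, parts 1 and 2 follow.

For part 3, the left side of (2) is $\int(F(\mathbf z-u(\mathbf z)/\sigma)-e^\varepsilon F(\mathbf z))_+\,d\mathbf z$. Integrating first along the lines parallel to $u$ within each coset gives the right side. ∎

## C Proofs for Section 3

### C.1 Proof of Proposition 3.1

We may assume $L<\infty$. Then $dV'=L\,dx-d\rho$ for a nonnegative measure $\rho$. If $V$ is differentiable at $a<b$, integration by parts gives

$$
\int_a^b fV'^2=f'(b)-f'(a)+L\int_a^bf-\int_a^bf\,d\rho .
$$

The density $f$ is positive, integrable and locally absolutely continuous. We can therefore let $a\to-\infty$ and $b\to\infty$ through such points with $f'(a)\ge0\ge f'(b)$. This gives $I\le L-\int f\,d\rho$. Equality $I=L$ forces $\rho=0$, so $V$ is quadratic. For a Gaussian, both $I$ and $L$ equal the inverse variance. ∎

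### C.2 Upper bounds

**Lemma C.1.** *If a density $p$ on $\mathbb R$ has curvature at most $L$, then $H_\varepsilon(p(\cdot-x)\,\|\,p)\le\delta_G(\sqrt L\,|x|)$.*

*Proof.* By scaling and reflection, assume $L=1$ and $x\ge0$. The hypothesis says that $e^{s^2/2}p(s)$ is log-convex. This property is preserved by translating $p$ and by taking mixtures. We may thus convolve $p$ with a narrow Gaussian and take an $L^1$ limit at the end. Now $p=e^{-U}$ is smooth and vanishes at infinity, $U''\le1$, and $p'$, $p''$ and $p'^2/p$ are integrable.

Let $X\sim p$ and $S=U'(X)$, and let $\gamma$ be an independent standard Gaussian. Let $\Psi$ be smooth and convex with $\Psi'$ and $\Psi''$ bounded. Put $S_r=rS+\sqrt{1-r^2}\,\gamma$. Integrating by parts in $X$ and in $\gamma$ gives

$$
\frac d{dr}\mathbb E\Psi(S_r)=r\,\mathbb E\big[(U''(X)-1)\Psi''(S_r)\big]\le0 .
$$

By approximation, $\mathbb E(S-a)_+\le\mathbb E(\gamma-a)_+=\varphi(a)-a\Phi(-a)$ for every $a$. Here $\varphi$ and $\Phi$ are the standard normal density and distribution function.

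Fix a set $E$ such that neither it nor its complement is null, and let $q(x)=\Pr(X+x\in E)$. Then

$$
q'(x)=\mathbb E[S\,1\{X+x\in E\}]\le a\,q(x)+\varphi(a)-a\Phi(-a).
$$

The choice $a=-\Phi^{-1}(q(x))$ gives $(\Phi^{-1}\circ q)'\le1$. Hence

$$q(x)-e^\varepsilon q(0)\le\sup_s\big(\Phi(s+x)-e^\varepsilon\Phi(s)\big)=\delta_G(x).\qquad∎$$

**Upper bound in Theorem 3.1.** Assume $L<\infty$. For a normalized factorization, every strategy has $\|u\|_F\le1$. The density $p_{\mathbf z}$ is proportional to $\exp(-\sum_{i,j}V(z_{ij}+su_{ij}))$, so it has curvature at most $L$. By Lemma C.1, (2) is at most $\delta_G(\sqrt L/\sigma)$. This equals $\delta$ at $\sigma=\sigma_G\sqrt L$. ∎

**Proof of Proposition 3.2.** Define $\mathbf Y$ as in Appendix B. Row $t$ of $\mathbf G-\mathbf G'$ is a function of the earlier rows of $\mathbf Y$. Put $w=\mathbf C(\mathbf G-\mathbf G')/\sigma$. Let $\mathbf X=\mathbf Z$ on side $\mathbf G'$ and $\mathbf X=\mathbf Z+w$ on side $\mathbf G$. On both sides $\mathbf Y=\mathbf A^{-1}\mathbf B\mathbf X$, so $w$ is the same function of $\mathbf X$ on both sides.

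Write $\mathbf x=\mathbf C\mathbf y+\mathbf x_0$ with $\mathbf B\mathbf x_0=0$. The map $\mathbf x\mapsto\mathbf x-\lambda w(\mathbf x)$ fixes $\mathbf x_0$ and adds to each row of $\mathbf y$ a function of earlier rows. It is therefore a volume-preserving bijection for every $\lambda$. In particular, the two densities of $\mathbf X$ are $F(\mathbf x)$ and $F(\mathbf x-w(\mathbf x))$.

For $\alpha>1$, the curvature bound on the segment from $\mathbf x$ to $\mathbf x-\alpha w$ gives

$$
F(\mathbf x-w)^\alpha F(\mathbf x)^{1-\alpha}\le F(\mathbf x-\alpha w)\,e^{\alpha(\alpha-1)L/(2\sigma^2)}.
$$

Since $\int F(\mathbf x-\alpha w(\mathbf x))\,d\mathbf x=1$, the Rényi divergence of order $\alpha$ is at most $\alpha L/(2\sigma^2)$. Exchanging $\mathbf G$ and $\mathbf G'$ gives the other direction. ∎

### C.3 Fixed streams

**Lemma C.2.** *Let $Z\sim\nu^{\otimes m}$ and $w\in\mathbb R^m$, where $m$ may vary.*

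1. *If $I<\infty$, $\|w\|_2$ stays bounded and $\|w\|_\infty\to0$, then $H_\varepsilon(Z+w\|Z)-\delta_G(\sqrt I\,\|w\|_2)\to0$.*
2. *If $I=\infty$, then for every $\sigma>0$ there are vectors $w$ with equal entries, $\|w\|_2\le1/\sigma$ and $H_\varepsilon(Z+w\|Z)\to1$.*

*Proof.* Part 1 is the usual local asymptotic normality argument [10, Chapter 7]. Put $S_i=-(f'/f)(Z_i)$ and $X_i=\sqrt{f(Z_i-w_i)/f(Z_i)}-1$. Since $\sqrt f\in H^1$, uniformly in $i$ we have

$$\mathbb E(X_i-w_iS_i/2)^2=o(w_i^2),\qquad\mathbb EX_i=-Iw_i^2/8+o(w_i^2).$$

The $S_i$ are i.i.d. with mean zero and variance $I$. It follows that $\max_i|X_i|=o_P(1)$ and $\sum_iX_i^2=I\|w\|_2^2/4+o_P(1)$. The log-likelihood ratio is therefore

$$
\Lambda=2\sum_i\ln(1+X_i)=\sum_iw_iS_i-I\|w\|_2^2/2+o_P(1).
$$

Apply Lindeberg's theorem along subsequences on which $\|w\|_2$ converges. The claim follows because $H_\varepsilon=1-\mathbb E\min(e^\Lambda,e^\varepsilon)$.

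For part 2, let $1-h(x)$ be the Hellinger affinity between $\nu$ and its shift by $x$. Suppose $h(x)=O(x^2)$ near zero. Then $\nu$ is a total variation limit of its convolutions with narrow uniform laws, so it has a density $f$. The difference quotients of $\sqrt f$ are bounded in $L^2$, which gives $I<\infty$, a contradiction.

Thus $h(x)/x^2\to\infty$ along some sequence $x\to0$. Take $m=\lfloor(\sigma x)^{-2}\rfloor$ and $w=(x,\dots,x)$. Then $H_\varepsilon\ge1-e^{\varepsilon/2}(1-h(x))^m\to1$. ∎

### C.4 Proof of Lemma 3.1

Since $\sqrt f\in H^1$, we may take $f$ bounded, uniformly continuous and vanishing at infinity. Let $V=-\ln f$, allowing the value $+\infty$.

**Step 1: two test densities.** There is a smooth probability density $\psi_1$, compactly supported in $\{f>0\}$, with $\int V\psi_1''>L'$. Otherwise $V-L'x^2/2$ would be concave on every component of $\{f>0\}$. No component could have a finite endpoint, because $V\to+\infty$ there and concave functions are bounded above on bounded intervals. This would give $L\le L'$.

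Choose $\kappa>0$ with $f>2\kappa$ on the support of $\psi_1$. Let $\psi_0$ be the density proportional to $(f-2\kappa)_+$, and let $W=-\ln\max(f,\kappa)$. Then $W\le V$, with equality where $f\ge\kappa$. The function $W$ is continuous and constant outside a compact set, and $W'\in L^2$. Both $\psi_k$ are bounded, lie in $H^1$, and are supported in the compact set $\{f\ge2\kappa\}$.

For $k=0,1$ define

$$
j_k(x)=\int\Big(\frac{W(z+x)+W(z-x)}2-W(z)\Big)\psi_k(z)\,dz .
$$

These functions are even, bounded and $C^2$, with $j_k(0)=0$ and $j_k''(0)=-\int W'\psi_k'$. In particular $j_1''(0)>L'>0$, so there are $r,b_1>0$ with

$$j_1(x)\ge-b_1\,1\{|x|>r\}. \tag{3}$$

A change of variables gives

$$
2j_0(x)=\int\big(W(z+x)-W(z)\big)\big(\psi_0(z)-\psi_0(z+x)\big)\,dz .
$$

Both $-W$ and $\psi_0$ are nondecreasing functions of $f$. The integrand is thus nonnegative, and it is positive wherever $\psi_0(z)\ne\psi_0(z+x)$. So $j_0(x)>0$ for $x\neq0$. Also, $j_0''(0)$ is a positive multiple of $\int_{\{f>2\kappa\}}f'^2/f>0$, and $j_0(x)\ge\ln2$ for large $|x|$. Hence for some $b_0>0$,

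$$j_0(x)\ge b_0\min(x^2,1). \tag{4}$$

**Step 2: mixing over scales.** Choose $\alpha\in(0,1)$ so small that

$$\ell:=\alpha j_0''(0)+(1-\alpha)j_1''(0)>L'.$$

Choose $p\in(0,1/2]$ with $b_1p\le b_0/4$, and an integer $K$ with $4b_1/(3Kr^2)\le b_0\alpha/2$. Split $p=p_1+\dots+p_K$ with $p_k$ proportional to $4^k$. Define a random pair $(Y,a)$ as follows:

- With probability $1-p$, draw $Y\sim\psi_0$ and set $a^2=\alpha/(1-p)$.
- With probability $p_k$, draw $Y\sim\psi_1$ and set $a^2=(1-\alpha)/(Kp_k)$.

Give $a$ an independent uniform sign. Then $\mathbb Ea^2=1$. The function $J(x)=\mathbb E[W(Y+xa)-W(Y)]$ is even and $C^2$, with $J''(0)=\ell$.

By (4), the first case contributes at least $b_0\min(\alpha x^2,1/2)$ to $J(x)$. By (3), scale $k$ can contribute negatively only if $p_k<x^2/(Kr^2)$. These $p_k$ form a geometric progression, so their sum is at most $\min(4x^2/(3Kr^2),p)$. By our choices of $p$ and $K$, the negative contribution is at most $(b_0/2)\min(\alpha x^2,1/2)$ in magnitude. Thus for some $b>0$,

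$$J(x)\ge b\min(x^2,1)\qquad\text{for all }x. \tag{5}$$

**Step 3: the density on a random line.** Draw i.i.d. copies $(Y_i,a_i)_{i\le m}$ and put $\tilde c_i=a_i/\sqrt m$. Let

$$R(s)=\sum_i\big(V(Y_i+s\tilde c_i)-V(Y_i)\big),$$

and define $R_W$ in the same way using $W$. Then $R\ge R_W$. By uniform continuity of $f$, equality holds on any fixed bounded interval once $m$ is large. Also, $\mathbb ER_W(s)=mJ(s/\sqrt m)$ converges locally uniformly to $\ell s^2/2$.

Let $\xi(s)=R_W'(s)-\mathbb ER_W'(s)$, where $R_W'(s)=\sum_i\tilde c_iW'(Y_i+s\tilde c_i)$. The density of $Y$ given $a$ is bounded by a constant $M$, so

$$
\mathbb E\xi(s)^2\le M\|W'\|_2^2,\qquad
\mathbb E(\xi(s)-\xi(0))^2\le M\,\mathbb E\big[a^2\|W'(\cdot+sa/\sqrt m)-W'\|_2^2\big].
$$

The last bound tends to zero locally uniformly in $s$. Integrating in $s$ shows that, for every fixed $T$,

$$\sup_{|s|\le T}\big|R(s)-s\xi(0)-\ell s^2/2\big|=o_P(1). \tag{6}$$

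The variable $\Xi=\int|\xi(s)|(1+|s|)^{-3/2}ds$ has expectation bounded uniformly in $m$, and $|R_W(s)-\mathbb ER_W(s)|\le\Xi(1+|s|)^{3/2}$. With (5) this gives

$$R(s)\ge bs^2-\Xi(1+|s|)^{3/2}\qquad\text{for }|s|\le\sqrt m. \tag{7}$$

For the remaining range, consider the functions $x\mapsto W(y+xa)-W(y)$ with $(y,a)$ in the support of $(Y,a)$. They are uniformly bounded, equicontinuous, and constant outside a common compact interval. The law of large numbers on a finite net gives $\sup_x|R_W(x\sqrt m)/m-J(x)|=o_P(1)$. By (5), with probability tending to one, $R_W(s)\ge bm/2$ for all $|s|>\sqrt m$. Since $e^{-R(s)}\le e^{-R_W(s)}f(Y_1+s\tilde c_1)/\kappa$, on this event

$$\int_{|s|>\sqrt m}e^{-R(s)}ds\le\frac{\sqrt m\,e^{-bm/2}}{\kappa|a_1|}\longrightarrow0. \tag{8}$$

Both $\xi(0)$ and $\Xi$ are bounded in probability, so (6)–(8) imply

$$\int\big|e^{-R(s)}-e^{-s\xi(0)-\ell s^2/2}\big|\,ds=o_P(1).$$

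The second function has integral at least $\sqrt{2\pi/\ell}$. Hence the density proportional to $e^{-R}$ is within total variation distance $o_P(1)$ of $\mathcal N(-\xi(0)/\ell,1/\ell)$.

**Step 4: fixing the direction.** We have $\|\tilde{\mathbf c}\|_2\to1$ in probability and $\|\tilde{\mathbf c}\|_\infty=O(m^{-1/2})$. Put $\mathbf c=\tilde{\mathbf c}/\|\tilde{\mathbf c}\|_2$. With probability tending to one, $\|\mathbf c\|_\infty\le\eta$ and the line through $(Y_i)$ in direction $\mathbf c$ is sharp. Fix values of $(a_i)$ for which this event has positive conditional probability. The conditional law of $(Y_i)$ is absolutely continuous with respect to $\nu^{\otimes m}$, so the event also has positive probability under $\nu^{\otimes m}$. ∎

### C.5 The main theorems

**Proof of Theorem 3.2.** Take $\ell$ from Lemma 3.1. Choose $\eta>0$ so small that

$$(1-\eta)\Big(\delta_G\big(\sqrt{\ell/L'}/\sigma_G\big)-(1+e^\varepsilon)\eta\Big)>\delta. \tag{9}$$

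By Lemma C.2(1), we may also require that $\sigma_{\rm fix}\le\sigma_G\sqrt{I'}$, for all $d$, whenever a normalized $\mathbf C$ has all entries at most $2\eta$ in magnitude. By (2) and (9), any strategy that selects a sharp line with probability at least $1-\eta$ shows that $\sigma_{\rm ad}\ge\sigma_G\sqrt{L'}$.

For part 1, take $\mathbf c$ from Lemma 3.1 with $m=n$. Choose $\mathbf U$ uniformly among orthogonal matrices that send $\mathbf C\mathbf e_n$ to $\mathbf c$. Each column of $\mathbf U\mathbf C$ is $\lambda\mathbf c+\mathbf v$, where $|\lambda|\le1$ and $\mathbf v$ is uniform on a sphere of radius at most one in $\mathbf c^\perp$. A given coordinate of $\mathbf v$ exceeds $\eta$ in magnitude with probability at most $2e^{-(n-1)\eta^2/2}$. For large $n$, a union bound gives a $\mathbf U$ for which all entries of $\mathbf U\mathbf C$ are at most $2\eta$ in magnitude.

The first $n-1$ rows of $(\mathbf U\mathbf C)^{-1}\mathbf Z$ determine each column of $\mathbf Z$ up to a multiple of $\mathbf c$. Before round $n$, the adversary therefore knows which columns lie on sharp lines. The $d$ columns are independent, so for large $d$ at least one does with probability at least $1-\eta$. Set $\tau=n$, and let $\theta=\mathbf e_j$ for the first such column $j$, or $\theta=0$ if there is none.

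For part 2, apply the same rotation to the $m\times m$ identity matrix. This gives an orthogonal matrix with last column $\mathbf c$ and entries at most $2\eta$ in magnitude. Let $\mathbf C$ be block diagonal with many copies of it, and let $\mathbf B=\mathbf S\mathbf C^\top$. Before the last round of each block, the adversary knows whether that block's noise lies on a sharp line. It plays $\theta=1$ in the last round of the first such block. The blocks are independent, so with enough blocks this happens with probability at least $1-\eta$. ∎

**Lower bound in Theorem 3.1.** If $I<\infty$, let $L'\uparrow L$ in Theorem 3.2(2). If $I=\infty$, then $L=\infty$ by Proposition 3.1. In that case apply Lemma C.2(2) with an orthogonal $\mathbf C$ that has a constant column. Every finite $\sigma$ fails for some such $\mathbf C$, even on fixed streams. ∎

**Proof of Corollary 3.1.** Rescaling $\mathbf C$ does not change the ratio, so assume the factorization is normalized. Apply Lemma C.2(1) to a unit column and $\theta=(1,\dots,1)/\sqrt d$ with $d\to\infty$. This gives $\sup_d\sigma_{\rm fix}\ge\sigma_G\sqrt I$. Theorem 3.1 then bounds the ratio by $\sqrt{L/I}$, and Theorem 3.2(1) shows that this value is approached.

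If $\nu$ is not Gaussian, Proposition 3.1 lets us take $I<I'<L'<L$ in Theorem 3.2(2), which gives $\sigma_{\rm fix}<\sigma_{\rm ad}$. If $\nu$ is Gaussian, a unit column gives $\sigma_{\rm fix}\ge\sigma_G\sqrt L$, and Theorem 3.1 gives $\sigma_{\rm ad}\le\sigma_G\sqrt L$. ∎

## D Proof of Theorem 4.1

**Fixed streams.** For Laplace noise $I=1$. Applying Lemma C.2(1) at $\sigma=\lambda\sigma_G\sqrt{k+1}$, for each fixed $\lambda\ne1$, gives the stated asymptotics. For uniform noise and $\sigma\ge1/2$, the largest divergence is $1-(1-\frac1{2\sigma})^{k+1}$, so $\sigma_{\rm fix}=\Theta(k)$.

**What the adversary sees.** With $N=\mathbf C^{-1}Z$, each internal node $v$ satisfies

$$Z_v=\sum_{t\text{ under the left child}}N_t-\sum_{t\text{ under the right child}}N_t .$$

Split the leaves into $2^{k-r}$ subtrees of $2^r$ leaves each. Let $t$ be the last leaf of one subtree, and let $v_1,\dots,v_r$ be its ancestors in that subtree. Each $Z_{v_i}+N_t$ depends only on $N_1,\dots,N_{t-1}$. So the differences $\Delta_i=Z_{v_i}-Z_{v_1}$ are known before round $t$.

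If the adversary plays $\theta=1$ in round $t$, it then observes $Z_{v_1}$ on one side and $Z_{v_1}-1/\sigma$ on the other. Different subtrees involve independent noise entries.

**Laplace noise, lower bound.** Let $k\ge16$ and $r=\lfloor k/(2\log_2k)\rfloor$, so that $(8r)^r\le k^r\le\sqrt n$. The adversary plays in the first subtree where all $|\Delta_i|\le1/r$. A subtree qualifies whenever all $|Z_{v_i}|\le1/(2r)$, which has probability at least $(4r)^{-r}$. The probability that none qualifies is at most $\exp(-n(8r)^{-r})\le e^{-\sqrt n}$.

Given the chosen subtree and its differences, $Z_{v_1}$ has density proportional to $\exp(-\sum_i|x+\Delta_i|)$. This function is within a factor $e$ of $e^{-r|x|}$. Hence

$$\Pr\big(|Z_{v_1}|\ge1/(2\sigma)\big)\le e^{2-r/(2\sigma)}.$$

Comparing the observation with $-1/(2\sigma)$ identifies either side with error probability at most $e^{-\sqrt n}+e^{2-r/(2\sigma)}$. This proves $\sigma_{\rm ad}=\Omega(k/\log k)$ and the claim about guessing.

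**Laplace noise, upper bound.** Put

$$K=\max\big(1,\varepsilon^{-1}\ln(2e/\delta)\big),\qquad q=\lceil2k/\log_2k\rceil,\qquad\sigma=2Kq.$$

Call an entry $Z_i$ *small* if $|Z_i|\le1/(2q)$, which has probability at most $1/(2q)$. For large $k$, the probability that the support of some column of $\mathbf C$ contains $q$ or more small entries is at most

$$2^k\Big(\frac{e(k+1)}{2q^2}\Big)^q\le2^k\,k^{-3q/4}\le2^{-k/2}\le\delta/2 .$$

Fix a strategy and put $w=u(Z)/\sigma$. The vector $Kw$ is supported on the support of one column, with entries at most $1/(2q)$ in magnitude. Outside the event above, the identity $|z+x|+|z-x|-2|z|=2(|x|-|z|)_+$ gives

$$\|Z+Kw\|_1+\|Z-Kw\|_1-2\|Z\|_1\le1. \tag{10}$$

The divergence $H_\varepsilon(Z\|Z+w)$ is at most the probability that the privacy loss $\|Z-w\|_1-\|Z\|_1$ exceeds $\varepsilon$. When it does, convexity gives $\|Z-Kw\|_1-\|Z\|_1>K\varepsilon$. If (10) also holds, then $\|Z\|_1-\|Z+Kw\|_1>K\varepsilon-1$.

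By Proposition 2.1(2), $\mathbb E\exp(\|Z\|_1-\|Z+Kw\|_1)=1$. Markov's inequality bounds the probability of the last event by $e^{1-K\varepsilon}\le\delta/2$. Thus $\sigma_{\rm ad}\le2Kq=O(k/\log k)$.

**Uniform noise.** We may assume $\sigma\ge1/2$, since smaller scales reveal the side even on fixed streams. Take $r=2$. A subtree has $|\Delta_2|>2-1/\sigma$ with probability $1/(4\sigma^2)$. In that case $Z_{v_1}$ lies in a known interval of length less than $1/\sigma$, so the observation determines the side. No subtree qualifies with probability at most $e^{-n/(16\sigma^2)}$. This proves the lower bound and the claim about guessing. The upper bound follows from Theorem 5.1. ∎

## E Proof of Theorem 5.1

Rescale $\mathbf N$ so that the mechanism is $(\varepsilon,\delta)$-DP on fixed streams at $\sigma=1$. Put $\beta=\varepsilon-\ln(1-\delta)$. It suffices to show that at scale $\sigma$ the two adaptive views are within total variation distance $\beta\sqrt{\pi nd}/\sigma$.

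Let $e^{-V}$ be the density of $\mathbf N$, and let $\mathcal K=\{(\mathbf y,h):V(\mathbf y)\le h\}$, a convex set. Extend $\mathbf N$ to a point $X=(\mathbf N,h)$ with density $e^{-h}1_{\mathcal K}$. Identify a shift $w$ with $(w,0)$. Then $\Pr(X+w\notin\mathcal K)$ is the total variation distance between $\mathbf N$ and $\mathbf N+w$.

**Short chords are rare.** Fix $t$ and a unit vector $\phi\in\mathbb R^d$. Let $\lambda_{t,\phi}$ be the length of the chord of $\mathcal K$ through $X$ in direction $\mathbf e_t\phi^\top$. Given this chord, $X$ is uniform on it. So for $s\ge0$,

$$g(s):=\Pr(X+s\mathbf e_t\phi^\top\in\mathcal K)=\mathbb E(1-s/\lambda_{t,\phi})_+ .$$

Marginals of log-concave functions are log-concave [17], so $g$ is log-concave. We have $g(0)=1$, and privacy gives $g(1)\ge e^{-\varepsilon}(1-\delta)=e^{-\beta}$. Let $b=-g'(0+)=\mathbb E[1/\lambda_{t,\phi}]$. Concavity of $\ln g$ gives $b\le\beta$ and $g(s)\le e^{-bs}$, the latter being a form of Krugova's inequality [18]. Consequently,

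$$\mathbb E\big(1/\lambda_{t,\phi}-1/s\big)_+=\frac{g(s)-1+bs}{s}\le\frac{\beta^2s}2. \tag{11}$$

**Choosing the round and direction.** Let $\mathcal K_t$ be the section of $\mathcal K$ by the affine subspace $X+\{\mathbf e_t\theta^\top:\theta\in\mathbb R^d\}$. Almost surely it is bounded and has positive $d$-dimensional volume. Given the subspace, $X$ is uniform on $\mathcal K_t$. Define

$$\|\theta\|_{(t)}=\|\theta\|_2\,\frac{\operatorname{vol}_{d-1}(\text{projection of }\mathcal K_t\text{ onto }\theta^\perp)}{\operatorname{vol}_d(\mathcal K_t)}.$$

This is a norm, since the numerator times $\|\theta\|_2$ is the support function of the projection body of $\mathcal K_t$ [19]. Given the subspace, $\|\phi\|_{(t)}$ is the conditional mean of $1/\lambda_{t,\phi}$, and $\|\theta\|_{(t)}$ bounds the conditional probability that $X-\mathbf e_t\theta^\top\notin\mathcal K$.

For any strategy, $1\{\tau=t\}$ and $\theta\,1\{\tau=t\}$ are constant on this subspace. By Proposition 2.1(2), the distance between the two views equals

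$$\Pr(X-\mathbf e_\tau\theta^\top/\sigma\notin\mathcal K)\le\sigma^{-1}\,\mathbb E\max_t\sup_{\|\phi\|_2=1}\|\phi\|_{(t)} .$$

The maximum of a norm on the unit sphere is at most $\sqrt{\pi d/2}$ times its spherical mean. To see this, bound the norm below by the absolute value of a supporting functional at a maximizer, and use $\mathbb E|\phi_1|\ge\sqrt{2/(\pi d)}$ for uniform $\phi$. For each fixed $\phi$, Jensen's inequality and (11) give

$$\mathbb E\max_t\|\phi\|_{(t)}\le\inf_{s>0}\Big(\frac1s+\frac{n\beta^2s}2\Big)=\beta\sqrt{2n}.$$

Averaging over $\phi$ yields the bound $\beta\sqrt{\pi nd}/\sigma$.

**Tightness.** Let $n$ be even and let $Z_1,\dots,Z_n$ be independent and uniform on the unit ball of $\mathbb R^d$. Put

$$N_{2i-1}=(Z_{2i-1}-Z_{2i})/2,\qquad N_{2i}=(Z_{2i-1}+Z_{2i})/2.$$

A fixed difference shifts two of the $Z_i$, each by at most $1/\sigma$. This costs $O(\sqrt d/\sigma)$ in total variation, so $\sigma_{\rm fix}=O(\sqrt d)$.

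For $d=1$, each odd round reveals the difference of two uniform variables before they are shifted together. The uniform-noise argument of Appendix D gives $\sigma_{\rm ad}=\Omega(\sqrt n)$.

For $n=2$ and $d\to\infty$, we have $\langle N_1,N_2\rangle=(\|Z_1\|_2^2-\|Z_2\|_2^2)/4=O_P(1/d)$, and $\|N_1\|_2\to1/\sqrt2$ in probability. The adversary plays $\theta=N_1/\|N_1\|_2$ in round two. The statistic $\langle\theta,N_2\rangle$ is $O_P(1/d)$ on one side and is shifted by $1/\sigma$ on the other. Hence $\sigma_{\rm ad}=\Omega(d)$, and the ratio is $\Omega(\sqrt d)$. ∎
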